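# The Blind Spots of Local PCA

Claude

*Autonomous unpublished manuscript*

Local principal component analysis (PCA) detects the intersection of two surfaces because the local covariance matrix changes there. We ask for which distributions it does not change. We show that if a measure without atoms has proportional covariance matrices, of rank at least two, on all balls centered on its support, then it lives on an affine subspace, where it is either uniform or Student's $t$ with two degrees of freedom. No regularity is assumed. We deduce a converse to the usual theory of local PCA. Whenever the rescaled covariances are not negligible and vary little across nearby centers and radii, the measure is close to uniform on a flat disc of integer dimension. This applies to arbitrary measures, including empirical ones. For measures without atoms, a single threshold, depending only on the ambient dimension, detects every point at which the support fails to be a manifold.

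## 1 Introduction

The theory of local PCA usually starts from a model in which the data lie near one or several smooth surfaces. The covariance matrix in a ball of small radius $r$ is then close to $\frac{r^2}{d+2}P_T$, where $P_T$ is the orthogonal projection onto the tangent space and $d$ is its dimension.

Arias-Castro, Lerman and Zhang (2013) use this to cluster intersecting surfaces. Step 3 of their Algorithm 2 discards a point when its local covariance differs from that of a neighbor. The step is justified by their Lemma 20: near the intersection of two subspaces meeting at a positive angle, the covariance has to move, by an amount that depends on the angle.

The step can be run on any data, whether or not the model holds. This raises a question that we have not seen asked. *If the local covariance does not move, what has been learned about the distribution?* A fractal, or a dense arrangement of crossing sheets, could conceivably present the same covariance in every ball. Such a distribution would be a blind spot of the method.

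Our contribution is to find all the blind spots without atoms, when balls are compared across both centers and radii. We do so under a weak form of the hypothesis, in which only the principal directions and the proportions of explained variance stay fixed. Apart from measures on a line, there are exactly two families: uniform measures on affine subspaces, and isotropic Student distributions with two degrees of freedom. Once the size of the covariance is also taken into account, only the first family remains. This leads to guarantees in which the manifold model is a conclusion rather than an assumption.

Section 2 describes the test we study and its background. Section 3 states the results, Section 4 gives examples, and Section 5 lists what remains open. The proofs are in Section 6.

## 2 The methodology

### 2.1 Some precedents

Local covariances have been studied across scales by Little, Maggioni and Rosasco (2017) and by Díaz Martínez, Mémoli and Mio (2015). Lim, Oberhauser and Nanda (2023) detect singularities by combining local PCA with a uniformity test, and prove correctness for two transversal manifolds of equal dimension. Fefferman, Mitter and Narayanan (2016) test the manifold hypothesis for an arbitrary distribution by searching for a manifold that fits it. In another line of work, the smallest local eigenvalues are assumed to be small in a summable sense, and rectifiability is deduced (Lerman, 2003; Edelen, Naber and Valtorta, 2016). We do not assume that any eigenvalue is small.

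### 2.2 Comparing covariances across centers and radii

Let $\mu$ be a nonzero, locally finite Borel measure on $\mathbb R^D$, with support $S$. Balls $B(x,r)$ are closed. For a ball of positive mass $m(x,r)$, let $\mu_{x,r}$ be the restriction of $\mu$ to the ball, normalized to be a probability distribution. Let $b(x,r)$ and $C(x,r)$ be its mean and covariance matrix, and put
$$N(x,r)=r^{-2}C(x,r).$$
For $x\in S$, we say that the pair $(x,r)$ is **$\eta$-stable** if
$$\|N(x,r)-N(y,s)\|\le\eta\qquad\text{for all } y\in S\cap B(x,r),\ s\in[r/2,r],\tag{1}$$
where $\|\cdot\|$ is the operator norm. For an empirical measure, and with $s=r$ only, this is the condition for surviving Step 3 above. Section 4 shows that letting $s$ vary is necessary.

### 2.3 Comparison with closely related results

The closest results in spirit are those of Marstrand (1964) and Preiss (1987); see Pigati (2026) for a recent simplification. If $m(x,r)/r^s$ has a positive finite limit almost everywhere, then $s$ is an integer and $\mu$ is rectifiable. There are related results for the center of mass, under density assumptions (Mattila and Preiss, 1995; Villa, 2019). David, Kenig and Toro (2001) deduce flatness from ratios of masses. In dimension three and higher they need some flatness to begin with, because of the cone of Kowalski and Preiss (1987). Our results involve no prescribed dimension and no density, doubling or flatness assumption.

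If second moments were taken about $x$, constancy of $N$ would force $m(x,r)$ to be a power of $r$, and we would be in Preiss's setting. PCA takes them about the unknown mean $b(x,r)$. This makes the problem nonlinear, and we solve it by a different route, through harmonic polynomials. The passage from exact rigidity to limiting statements uses Preiss's method of blow-ups.

The fact that Student's distribution is a blind spot has classical roots. Thomson and Tait knew that a solid ball whose density is the inverse fifth power of the distance to an outside point attracts like a point mass. Our verification adapts the shell argument of Tait (1893). What is new in Theorem 1 is the converse. Known converses of Newton's theorem, such as that of Aharonov, Schiffer and Zalcman (1981), fix the density and determine the body. Here the bodies are balls and the measure is unknown.

## 3 Mathematical Analysis

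### 3.1 The blind spots

Call $\mu$ *flat* if it is a multiple of Lebesgue measure on an affine subspace of positive dimension. Call it a *Student measure* if it lives on an affine subspace $H$ of dimension $d$, with density proportional to
$$\big(\sigma^2+\|y-a\|^2\big)^{-(d+2)/2},\qquad a\in H,\ \sigma>0.$$
This is the isotropic $t$ distribution with two degrees of freedom. For $d=3$ it is Plummer's model of a star cluster.

**Theorem 1.** *Let $\mu$ have no atoms, and let $A$ be a positive semidefinite matrix whose range $T$ has dimension $d\ge2$. The following are equivalent.*

1. *For all $x\in S$ and $r>0$, $C(x,r)$ is a multiple of $A$, with a factor that may depend on $x$ and $r$.*
2. *$A$ is a multiple of $P_T$, and $\mu$ is a flat or Student measure on a translate of $T$.*

### 3.2 Performance guarantees

The next result is deterministic and involves only a bounded range of scales, so it applies directly to a finite data set. We write $d_H$ for the Hausdorff distance and $W_1$ for the Wasserstein distance.

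**Theorem 2.** *For all $c,\delta>0$ there is $\eta=\eta(D,c,\delta)\in(0,1)$ with the following property. Let $\mu$ be arbitrary, $x\in S$ and $r>0$. Suppose that $\|N(x,r)\|\ge c$, and that $(y,s)$ is $\eta$-stable whenever $y\in S\cap B(x,r/\eta)$ and $\eta r\le s\le r/\eta$. Then there is a linear subspace $T$, of some dimension $d\ge1$, such that*
$$\Big\|N(x,r)-\frac{P_T}{d+2}\Big\|\le\delta,\qquad d_H\big(S\cap B(x,r),\Delta\big)\le\delta r,\qquad W_1(\mu_{x,r},\lambda_\Delta)\le\delta r,$$
*where $\Delta=(x+T)\cap B(x,r)$ and $\lambda_\Delta$ is the uniform distribution on $\Delta$.*

When there are no atoms and all small scales are examined, the lower bound on $\|N\|$ is automatic.

**Corollary 1.** *There is $\eta_D>0$, depending only on $D$, such that the following holds for every $\mu$ without atoms and every $x_0\in S$.*

*(a) If $(x,r)$ is $\eta_D$-stable for all $x\in S$ near $x_0$ and all $r$ below some $r_0>0$, then $x_0$ has a neighborhood in $S$ homeomorphic to $\mathbb R^d$ for some $d\ge1$.*

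*(b) If $N(\cdot,r)$ converges as $r\to0$, uniformly on a neighborhood of $x_0$ in $S$, then near $x_0$ the set $S$ is a $C^1$ submanifold without boundary. The limit at $x$ is $P_{T_x}/(d+2)$, where $T_x$ is the tangent space and $d$ its dimension.*

Part (a) covers boundaries, branch points and crossings of any number of sheets. The dimensions, densities and angles are arbitrary, and the angles may be zero. The standard converse of (b) holds for a continuous positive density on a compact $C^1$ submanifold without boundary. Thus a connected compact set with more than one point is such a submanifold exactly when it is the support of an atomless measure for which $N(\cdot,r)$ converges uniformly.

Our last result assumes only pointwise convergence.

**Theorem 3.** *Let $\mu$ be arbitrary, and let $G$ be the set of $x\in S$ at which $N(x,r)$ converges as $r\to0$. Up to a $\mu$-null set, $G=G_0\cup\dots\cup G_D$, where $G_0$ is the set of atoms and, for $d\ge1$:*

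- *$G_d$ is covered by countably many $C^1$ submanifolds of dimension $d$;*
- *each $x\in G_d$ has a $d$-dimensional subspace $T_x$ such that, for $Y\sim\mu_{x,r}$, the law of $(Y-x)/r$ converges to the uniform distribution on the unit ball of $T_x$. In particular, $N(x,r)\to P_{T_x}/(d+2)$.*

In this sense, local PCA can converge only on a multi-manifold model.

## 4 Examples

**Rank one and atoms.** Neither assumption of Theorem 1 can be dropped. Every measure on a line has proportional covariances. So does the counting measure on $\mathbb Z^d$, by symmetry. So does any measure on the vertices of a regular simplex, since a ball centered at a vertex contains one vertex or all of them. With suitable weights, the nonzero eigenvalues in the last example are unequal.

**Parallel lines.** For length measure on two parallel lines, $C(x,r)$ is independent of $x\in S$ for every $r$. Theorem 2 would therefore be false if (1) compared only balls of equal radius.

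**A tangential contact.** Take length measure on the line $y_2=0$ and the parabola $y_2=y_1^2$. Near the origin, every small ball resembles one line or two parallel lines of equal weight. Comparisons at a common radius thus detect nothing in the limit. The test (1) does detect the contact. At $x=(t,0)$, as $t\to0$, the vertical entry of $N(x,t^2)$ tends to $0$. That of $N(x,2t^2)$ tends to $p(1-p)/4\approx0.06$, where $p=(1+\sqrt3/2)^{-1}$.

## 5 Discussion

The thresholds in Theorem 2 and Corollary 1 come from a compactness argument. We have no explicit values for them, so these results justify the test without calibrating it. We also compare whole matrices, and do not know whether the eigenvalues of the covariances on balls would suffice.

One may also ask which measures have $C(x,r)$ independent of $x$, with arbitrary dependence on $r$. Parallel lines and the densities $e^{v^\top y}$ are examples. We have not classified them.

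## 6 Proofs

Write $V=\operatorname{tr}C$. If $Y,Y'$ are independent with law $\mu_{x,r}$, then
$$C(x,r)=\tfrac12\,\mathbb E\,(Y-Y')(Y-Y')^\top.\tag{2}$$
The quantities $m$, $b$, $C$ and $\mu_{x,r}$ are Borel in $x$ and right-continuous in $r$. Weak convergence of locally finite measures is tested against continuous functions of compact support.

We use two standard facts (Mattila, 1995, Theorem 2.12 and Corollary 2.14).

- **(F1)** If $E$ is Borel, then $\mu$-almost every $x\in E$ is a *density point* of $E$, meaning that $\mu(B(x,r)\setminus E)=o(m(x,r))$.
- **(F2)** We have $\liminf_{r\to0}m(x,r)/r^D>0$ for $\mu$-almost every $x$. The ratio $\mu(B(x,r))/\operatorname{vol}B(x,r)$ has a finite limit at Lebesgue-almost every $x$. If it has one at every $x$, that limit is a density for $\mu$.

### 6.1 Preliminaries

#### 6.1.1 The size of the covariance

The first lemma says that the covariance cannot be negligible at all small scales, except at atoms.

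**Lemma 1.** *For $\mu$-almost every $x$ that is not an atom, $\limsup_{r\to0}V(x,r)/r^2\ge c_D:=2^{-D-21}$.*

*Proof.* We first show that $\mu(\partial B(x,r))=o(m(x,r))$ at almost every non-atom. By exhaustion, it suffices to find a Borel subset of positive measure with this property inside any Borel set $E$ of non-atoms with $\mu(E)>0$.

Count $\mathbb R^D$ as a sphere of dimension $D$, and take a round sphere $\Sigma$ of least dimension with $\mu(E\cap\Sigma)>0$. Its dimension is positive. For $x\in\Sigma$, the set $\Sigma\cap\partial B(x,r)$ misses $x$, so it lies in a sphere of lower dimension. Hence $\mu(E\cap\Sigma\cap\partial B(x,r))=0$, and (F1) applied to $E\cap\Sigma$ gives the claim.

Now let $E_j$ be the set of $x\in S$ such that $\liminf m(x,r)/r^D>0$ and
$$V(x,r)<c_Dr^2,\qquad \mu(\partial B(x,r))\le m(x,r)/2\qquad\text{for all } r\le1/j.$$
It suffices to show that $E_j$ is countable. Fix $x\in E_j$, write $m(r)=m(x,r)$, and let $K=2^{D+1}$. We claim that, for $2r\le1/j$,
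$$m(r)\le Km(r/2)\quad\Longrightarrow\quad m(2r)<2m(r).\tag{3}$$
If not, let $R\in(r,2r]$ be the least radius with $m(R)\ge2m(r)$. The open ball of radius $R$ has mass at most $2m(r)$, so $m(R)\le4m(r)$. Under $\mu_{x,R}$, the ball $B(x,r/2)$ has probability at least $1/(4K)$, and the complement of $B(x,r)$ has probability at least $1/2$. By (2), $V(x,R)\ge(r/2)^2/(8K)\ge2^{-D-8}R^2$, a contradiction.

The hypothesis of (3) holds for arbitrarily small $r$, since otherwise $m(r)=O(r^{D+1})$. By (3), it passes from $r$ to $2r$. Hence $m(2t)\le4m(t)$ whenever $4t\le1/j$.

Suppose that $x,y\in E_j$ are at distance $\ell\in(0,1/(8j)]$. Then $B(x,\ell/4)$ and $B(y,\ell/4)$ each have mass at least $4^{-4}m(x,2\ell)$. By (2), $V(x,2\ell)\ge4^{-8}(\ell/2)^2=2^{-20}(2\ell)^2$, a contradiction. So $E_j$ is discrete. ∎

#### 6.1.2 Doubling

The next lemma supplies compactness without any assumption on masses. Its proof is suggested by the semiconcavity of the distance to a measure (Chazal, Cohen-Steiner and Mérigot, 2011).

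**Lemma 2.** *For $c\in(0,1]$ there are $K,\gamma>0$, depending only on $D$ and $c$, with the following property. Let $x\in S$, and let $A$ be positive semidefinite with $\|A\|\ge c$. If $\|N(y,s)-A\|\le\gamma$ for all $y\in S\cap B(x,r)$ and $s\in[\gamma r,3r]$, then $m(x,2r)\le Km(x,r)$.*

*Proof.* Rescale so that $r=1$. Put $\kappa=\sqrt c/8$ and $\theta=c\kappa^2/800$. Choose $n$ with $2^n>(1+3/(2\theta))^D$, and let $\gamma=\min(c\kappa^2/2,\kappa^n/4)$. Let $v$ be a top unit eigenvector of $A$.

*Many separated centers.* For $(y,s)$ in the stated range, $v^\top C(y,s)v\ge cs^2/2$. By (2), $S\cap B(y,s)$ contains two points whose $v$-coordinates differ by at least $\sqrt c\,s=8\kappa s$. Start from $x$. At step $k=0,\dots,n-1$, replace each current point by two such points, using the radius $s_k=\kappa^k/4$.

The descendants of a point split at step $k$ stay within $2s_k$ of it. We therefore obtain points $x_1,\dots,x_{2^n}\in S\cap B(x,1/2)$. Two of them that separate at step $k$ are at distance at most $4s_k$, and their $v$-coordinates differ by at least $8\kappa s_k-4s_{k+1}=4\kappa s_k$. Thus, for $i\ne j$,
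$$\|x_i-x_j\|\ge\kappa^n,\qquad |v^\top(x_i-x_j)|\ge\kappa\|x_i-x_j\|.\tag{4}$$

*The mass cannot sit in a thin shell around every center.* Let $R_i(t)=\min\{s\ge0:\mu(B(x_i,s))\ge t\}$. Fix $t$ with $m(x,1)<t\le m(x,2)$, so that $R_i:=R_i(t)\in[1/2,5/2]$. We claim that
$$R_i(\theta t)\le R_i(t)-\theta\kappa^n\quad\text{for some } i.\tag{5}$$
Suppose not. Then each ball $B_j'=B(x_j,R_j-\theta\kappa^n)$ has mass less than $\theta t$. Let $Y_i\sim\mu_{x_i,R_i}$, with mean $b_i$. For $i\ne j$, consider the affine function
$$\ell(y)=\frac{(\|y-x_j\|^2-R_j^2)-(\|y-x_i\|^2-R_i^2)}{2\|x_i-x_j\|}.$$
Its gradient is the unit vector along $x_i-x_j$. By (4), $\ell\ge-3\theta$ on $B(x_i,R_i)\setminus B_j'$. So $Z=\ell(Y_i)$ is at least $-3\theta$ with probability at least $1-\theta$.

The variable $Z$ ranges over an interval of length at most $5$. By (4), $\operatorname{Var}Z\ge(c\kappa^2-\gamma)/4\ge100\theta$. Therefore
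$$100\theta\le\operatorname{Var}Z\le5\,\mathbb E|Z-\mathbb EZ|=10\,\mathbb E(\mathbb EZ-Z)_+\le10\big[(\mathbb EZ+3\theta)_++5\theta\big],$$
which gives $\ell(b_i)=\mathbb EZ\ge2\theta$. Exchanging $i$ and $j$ gives $\ell(b_j)\le-2\theta$. The $2^n$ points $b_i\in B(x,3)$ are then $4\theta$-separated. Comparing volumes contradicts the choice of $n$, which proves (5).

*Conclusion.* Each $R_i$ is nondecreasing and nonnegative, and $\sum_iR_i(m(x,2))\le\frac52\,2^n$. By (5), the sum drops by at least $\theta\kappa^n$ each time $t$ is multiplied by $\theta$, as long as $t>m(x,1)$. Hence $\theta^Jm(x,2)\le m(x,1)$ for $J=\lceil3\cdot2^n/(\theta\kappa^n)\rceil$. ∎

#### 6.1.3 Moving a ball

In this subsection $\mu$ is a measure on $\mathbb R^d$ giving no mass to points or spheres. For a polynomial $h$, define
$$\Phi_h(x,r)=\int_{B(x,r)}h\,d\mu-m(x,r)\,h(b(x,r)),\qquad R_h(y,b)=h(y)-h(b)-\nabla h(b)^\top(y-b).$$
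Given $x\in S$, disintegrate $\mu$ according to the distance from $x$, as $\mu=\int\pi_r\,m(x,dr)$. Here $\pi_r$ is a probability measure on $\partial B(x,r)$. "Almost every $r$" refers to the measure $m(x,dr)$.

A *secant direction* at $x$ is a limit of vectors $(x_k'-x_k)/\|x_k'-x_k\|$, where $x_k\ne x_k'$ are points of $S$ tending to $x$.

**Lemma 3.** *(a) For every polynomial $h$,*
$$\Phi_h(x,r)=\int_0^r\!\!\int R_h(y,b(x,s))\,\pi_s(dy)\,m(x,ds).$$

*(b) Suppose that $\Phi_h=0$ on $S\times(0,\infty)$, and that the secant directions at $x$ span $\mathbb R^d$. Then for almost every $r$ and every affine function $\ell$,*
$$\int R_h(y,b(x,r))\,\ell(y)\,\pi_r(dy)=0.$$

*Proof.* Let $p(y)=(1,y,h(y))$ and $M(x,r)=\int_{B(x,r)}p\,d\mu$. Since spheres are null, $M$ is jointly continuous. We have $\Phi_h=F(M)$, where $F(M_0,M_1,M_2)=M_2-M_0h(M_1/M_0)$ is smooth on $\{M_0>0\}$. A direct computation gives
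$$\nabla F(M(x,r))^\top p(y)=R_h(y,b(x,r)).$$
Part (a) is the chain rule for continuous functions of bounded variation in $r$, together with $\Phi_h(x,0+)=0$.

In (b), the case $\ell=1$ follows from (a). Let $e$ be a secant direction, given by $x_k,x_k'$, and let $\phi$ be continuous with compact support in $(0,\infty)$. By the fundamental theorem of calculus,
$$0=F(M(x_k',r))-F(M(x_k,r))=a_k(r)^\top\big(M(x_k',r)-M(x_k,r)\big),$$
where $a_k(r)$ is the average of $\nabla F$ over the segment joining the two values of $M$. On the support of $\phi$, $a_k(r)\to\nabla F(M(x,r))$ uniformly. Multiply by $\phi(r)/\|x_k'-x_k\|$, integrate with respect to $dr$, and apply Fubini's theorem:
$$0=\int\frac1{\|x_k'-x_k\|}\int_{\|y-x_k'\|}^{\|y-x_k\|}\phi(r)\,a_k(r)^\top p(y)\,dr\,\mu(dy).$$
The integrands in $y$ are uniformly bounded and vanish outside a fixed compact set. Writing $\rho=\|y-x\|$, dominated convergence gives
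$$0=\int\phi(\rho)\,R_h(y,b(x,\rho))\,\frac{e^\top(y-x)}{\rho}\,\mu(dy).$$
Since $\phi$ is arbitrary, the conclusion holds for $\ell(y)=e^\top(y-x)$. Finitely many such functions, together with $1$, span all affine functions. ∎

#### 6.1.4 Two elementary facts

**Lemma 4.** *Let $d\ge2$. If $g:\mathbb R^d\to\mathbb R$ agrees on each sphere with some affine function, then $g(y)=\alpha\|y\|^2+v^\top y+\beta$ for some $\alpha,v,\beta$.*

*Proof.* Functions of that form are affine on every sphere. After subtracting one, we may assume that $g$ vanishes on the unit sphere and at $0$.

If $\|y\|>1$, the sphere with diameter $[0,y]$ meets the unit sphere in a set that affinely spans the hyperplane $\{u:u^\top y=1\}$. It also contains $0$, which is off that hyperplane. So $g$ vanishes on this sphere, and $g(y)=0$. Finally, any sphere of radius $2$ has a nonempty relatively open piece outside the unit ball. That piece affinely spans $\mathbb R^d$, so $g=0$ everywhere. ∎

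**Lemma 5.** *Suppose that $\mu_k\to\nu$ weakly, $y_k\to y$, and $N_{\mu_k}(y_k,r)\to A$ for every $r>0$. Then $N_\nu(y,r)=A$ whenever $\nu(B(y,r))>0$.*

*Proof.* For all but countably many $r$, the sphere $\partial B(y,r)$ is $\nu$-null, and then the moments over the balls converge. The remaining radii follow by right-continuity. ∎

### 6.2 Proof of Theorem 1

#### 6.2.1 Student measures are blind spots

The flat case of (2) ⇒ (1) is clear. For the Student case, work in $\mathbb R^d$ with density $f=g^{-(d+2)/2}$, where $g(y)=\sigma^2+\|y\|^2$. Given a ball $B(x,r)$, choose $t\in(0,1)$ with
$$r^2=t\|x\|^2+t\sigma^2/(1-t).$$
Put $b=(1-t)x$ and $\tau(y)=\|y-b\|^2/g(y)$. Expanding the squares shows that $B(x,r)=\{\tau\le t\}$.

For $0<s\le t$, the level set $\{\tau=s\}$ is a sphere with center $b/(1-s)$ that surrounds $b$. On this sphere, $\nabla\tau=2((1-s)y-b)/g$ has norm proportional to $1/g$. By the coarea formula, the conditional law of $\mu$ on the sphere has density proportional to $g^{-d/2}$, and hence to $\|y-b\|^{-d}$. This is the Poisson kernel with pole $b$.

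Thus every harmonic polynomial $h$ has mean $h(b)$ under $\mu_{x,r}$. Linear $h$ show that $b$ is the mean, and quadratic $h$ show that the covariance is a multiple of the identity.

#### 6.2.2 Every ball has a mean value property

Now assume (1). If $n\in\ker A$, then $n^\top y$ is almost surely constant on every ball centered on $S$. So $S$ lies in a translate of $T$, and we may assume that $D=d$ and that $A$ is positive definite. There is then $\kappa>0$ such that
$$n^\top C(x,r)\,n\ge\kappa V(x,r)>0\qquad\text{for all unit } n,\ x\in S,\ r>0.\tag{6}$$

We check the hypotheses of Lemma 3. Suppose a sphere $\Sigma$ has positive mass, and let $x$ be a density point of $\Sigma$, with unit normal $n$. Since $n^\top(y-x)=O(\|y-x\|^2)$ on $\Sigma$, we get $n^\top C(x,r)n=o(r^2)$. By (6), $V(x,r)=o(r^2)$ almost everywhere on $\Sigma$, contradicting Lemma 1. So spheres are null.

Next, suppose that all secant directions at some $x\in S$ are orthogonal to a unit vector $n$. Then $|n^\top(y-y')|=o(\|y-y'\|)$ as $y,y'\to x$ in $S$. By (2), $n^\top C(x,r)n=o(V(x,r))$, contradicting (6). So the secant directions span $\mathbb R^d$ at every point of $S$.

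Call a polynomial *$A$-harmonic* if $\sum_{i,j}A_{ij}\partial_i\partial_jh=0$. This class is closed under translation, differentiation and taking homogeneous parts. We prove by induction on $k\ge2$ that $\Phi_h=0$ on $S\times(0,\infty)$ for every $A$-harmonic $h$ of degree at most $k$.

For $k=2$, we have $\Phi_h=\frac m2\operatorname{tr}(C\,\nabla^2h)=0$ by hypothesis.

Assume the claim for $k$, and fix $x\in S$. Write $b=b(x,r)$ and $z=y-b$. By linearity, the exceptional set of radii in Lemma 3(b) can be taken to be the same for all $A$-harmonic $h$ of degree at most $k$. For any other $r$, we may therefore take $h=q(\cdot-b)$, where $q$ is homogeneous and $A$-harmonic with $2\le\deg q\le k$. This gives
$$\int q(z)\,\ell(y)\,\pi_r(dy)=0\qquad\text{for every affine }\ell.\tag{7}$$
If $q$ is homogeneous and $A$-harmonic of degree $k+1$, Euler's identity reads $(k+1)q(z)=\sum_iz_i\,\partial_iq(z)$. Applying (7) to each $\partial_iq$ gives $\int q(z)\,d\pi_r=0$.

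For $A$-harmonic $h$ of degree $k+1$, the remainder $R_h(y,b)$ is a sum of homogeneous $A$-harmonic polynomials in $z$ of degrees $2,\dots,k+1$. It thus has mean zero under $\pi_r$, and Lemma 3(a) gives $\Phi_h(x,\cdot)=0$. This completes the induction.

Consequently, for every $x\in S$ and almost every $r$, (7) holds for all homogeneous $A$-harmonic $q$ of degree at least two.

#### 6.2.3 The conditional law on spheres

Fix such $x$ and $r$. The point $b$ lies in the interior of $B(x,r)$, because $x\in S$. On $\partial B(x,r)$, the function $\|z\|^2$ agrees with an affine function of $y$, so it may be used as $\ell$ in (7). By linearity, (7) also holds with complex coefficients.

We first show that $A$ is scalar. Choose orthonormal coordinates in which $A=\operatorname{diag}(a_1,\dots,a_d)$, and put $u_j=z_j/\sqrt{a_j}$. Then $A$-harmonic means harmonic in $u$. With $w=u_1+\mathrm iu_2$,
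$$w^2\|z\|^2=\frac{a_1+a_2}2\,w^3\,\bar w+\frac{a_1-a_2}4\big(w^3\,w+|w|^4\big)+\sum_{j\ge3}a_j\,(w^2u_j)\,u_j.$$
The polynomials $w^2$, $w^3$ and $w^2u_j$ for $j\ge3$ are harmonic in $u$. Integrating and using (7) leaves
$$(a_1-a_2)\int|w|^4\,d\pi_r=0.$$
The numbers $\int u_j^2\,d\pi_r$ are all equal, by (7) with $q=u_j^2-u_1^2$. They are positive because $z\ne0$ on the sphere. So $a_1=a_2$. The same argument applies to any pair of indices, and we may take $A=I$.

Now $w=z_1+\mathrm iz_2$, and
$$w\|z\|^2=w^2\,\bar w+\sum_{j\ge3}(wz_j)\,z_j$$
has mean zero by (7). The same holds for any pair of indices. Together with (7), this shows that $\int q(z)\|z\|^2d\pi_r=0$ for every homogeneous harmonic $q$ of degree at least one.

The probability measure proportional to $\|z\|^2\pi_r$ therefore gives every harmonic polynomial $h$ the mean $h(b)$. Harmonic polynomials are dense in the continuous functions on a sphere, so this measure is given by the Poisson kernel with pole $b$. We conclude that
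$$\pi_r\ \text{ has density proportional to }\ \|y-b(x,r)\|^{-(d+2)}\ \text{ on }\partial B(x,r).\tag{8}$$

#### 6.2.4 Identifying the measure

For $x\in S$, let $k_x(y)=\|y-b(x,\|y-x\|)\|^{d+2}$. This function is continuous and positive for $y\ne x$. By (8), the measure $k_x\mu$ is invariant under all isometries fixing $x$, and so is $S$.

Take two points $x,y\in S$ at distance $\ell>0$. Then $S$ contains $\partial B(x,\ell)$. Since $d\ge2$, the distances from $y$ to the points of this sphere fill $[0,2\ell]$, so $S\supset B(y,2\ell)$. Iterating gives $S=\mathbb R^d$.

By invariance, whenever $\|y-x\|=\|y'-x\|>0$,
$$\lim_{\varepsilon\to0}\frac{m(y,\varepsilon)}{m(y',\varepsilon)}=\frac{k_x(y')}{k_x(y)}.\tag{9}$$
By (F2), $f(y)=\lim_{\varepsilon\to0}m(y,\varepsilon)/\operatorname{vol}B(y,\varepsilon)$ exists and is finite at some point. Taking $x$ to be a midpoint in (9), we see that it exists and is finite everywhere. So $f$ is a density for $\mu$, and by (9) it is everywhere positive.

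By (9) again, $g=f^{-2/(d+2)}$ is proportional to $\|y-b(x,r)\|^2$ on each sphere $\partial B(x,r)$. It is therefore affine on each sphere. By Lemma 4 and positivity, $g$ is constant or a multiple of $\sigma^2+\|y-a\|^2$ with $\sigma>0$. ∎

### 6.3 Proof of Theorem 2

We begin with the exact case, now including rank one.

**Lemma 6.** *If $N(x,r)=A\ne0$ for all $x\in S$ and $r>0$, then $\mu$ is flat on a translate of the range $T$ of $A$, and $A=P_T/(\dim T+2)$.*

*Proof.* At an atom, $V(x,r)=o(r^2)$ as $r\to0$, so there are no atoms. For a finite measure, $V(x,r)=o(r^2)$ as $r\to\infty$, so $\mu$ is not a Student measure. Theorem 1 thus settles the case of rank at least two. The constant is that of the uniform distribution on a ball.

In rank one, $S$ lies on a line, which we identify with $\mathbb R$. Suppose $S\ne\mathbb R$. Up to reflection, some $x\in S$ has a gap immediately to its left. Since $x$ is not isolated, $x+t\in S$ for arbitrarily small $t>0$. Then $\mu_{x+t,t}=\mu_{x,2t}$, so $At^2=4At^2$, which is absurd.

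Hence $S=\mathbb R$, and every interval $[u,v]$ has variance $\alpha(v-u)^2$, where $\alpha=A/4$. Let $m$ and $b$ denote its mass and mean. Differentiating the identity $\int_u^v(y-b)^2d\mu=\alpha(v-u)^2m$ in $v$ gives an equality of measures on $(u,\infty)$:
$$\big[(v-b)^2-\alpha(v-u)^2\big]\,\mu(dv)=2\alpha(v-u)\,m\,dv.\tag{10}$$
The bracket is continuous in $v$, and it must be positive on some interval. On that interval $\mu$ has a positive continuous density, which forces $A=1/3$.

Let $\psi_r(y)=(y^2-r^2/3)\mathbf 1_{\{|y|\le r\}}$. Then
$$\mu*\psi_r(x)=m(x,r)\,(b(x,r)-x)^2\ge0.$$
The kernel $\psi_r$ is even, with integral $0$ and second moment $8r^5/45$. Dividing by $r^5$ and letting $r\to0$ shows that $\mu''\ge0$ as a distribution. So $\mu$ has a convex, hence continuous, density $f$.

By (10), both $f$ and the bracket are everywhere positive. Since $m$ and $b$ have one more derivative than $f$, (10) also shows that $f$ is smooth. A Taylor expansion gives
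$$V(x,r)=\frac{r^2}3+\frac{2ff''-5f'^2}{45f^2}(x)\,r^4+o(r^4).$$
Thus $2ff''=5f'^2$, that is, $(f^{-3/2})''=0$. A positive affine function on $\mathbb R$ is constant, so $\mu$ is flat. ∎

Suppose now that Theorem 2 fails for some $c,\delta$. We may assume $c\le1$, since $\|N\|\le1$. There are counterexamples $\mu_k$, with supports $S_k$ and thresholds $\eta_k\to0$. Normalize them so that $x=0$, $r=1$ and $m_k(0,1)=1$. Along a subsequence, $N_k(0,1)\to A$ with $\|A\|\ge c$.

Fix $\Lambda\ge1$, and consider pairs $(y,s)$ with $y\in S_k\cap B(0,\Lambda)$ and $1/\Lambda\le s\le\Lambda$. We can pass from $(y,s)$ to $(y,\Lambda)$, then to $(0,\Lambda)$, and then to $(0,1)$. The number of comparisons (1) needed is bounded in terms of $\Lambda$. So $N_k(y,s)\to A$ uniformly over these pairs, for every $\Lambda$. By Lemma 2, for each $\Lambda$ and all large $k$, these pairs satisfy
$$m_k(y,2s)\le K\,m_k(y,s).$$

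Iterating this inequality has two consequences. First, the $\mu_k$ are locally uniformly bounded, so a subsequence converges weakly to some $\nu$. Second, $\liminf_km_k(y_k,s)>0$ for every $s>0$ and every bounded sequence $y_k\in S_k$. Hence every subsequential limit of points of $S_k$ lies in the support of $\nu$; in particular, $0$ does. Conversely, weak convergence implies that every point of that support is a limit of points of $S_k$.

By Lemmas 5 and 6, $\nu$ is flat on a linear subspace $T$, and $A=P_T/(\dim T+2)$. The convergence of supports gives $S_k\cap B(0,1)\to T\cap B(0,1)$ in Hausdorff distance. Since $\nu(\partial B(0,1))=0$, the restrictions of $\mu_k$ to the unit ball converge in $W_1$ to the uniform distribution on $T\cap B(0,1)$. All three conclusions hold for large $k$, a contradiction. ∎

### 6.4 Proof of Corollary 1

We use the topological disc theorem of Reifenberg (1960), which provides $\delta_D>0$ with the following property. Let $S$ be closed, $x_0\in S$, and let $d$ and $r_1>0$ be fixed. Suppose that for all $x\in S\cap B(x_0,r_1)$ and $r\le r_1$, some $d$-plane $H$ through $x$ satisfies $d_H(S\cap B(x,r),H\cap B(x,r))\le\delta_Dr$. Then $x_0$ has a neighborhood in $S$ homeomorphic to $\mathbb R^d$.

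**(a)** Put
$$c=\frac{c_D}{2D},\qquad\delta=\min\Big(\delta_D,\frac1{4(D+2)}\Big),\qquad\eta_D=\min\big(\eta(D,c,\delta),\delta\big).$$
For small $r_1$, the stability hypothesis of Theorem 2 holds at every pair in
$$W=\{(x,r):x\in S\cap B(x_0,r_1),\ 0<r\le r_1\}.$$
Any two pairs in $W$ are joined within $W$, through $(x_0,r_1)$, by a finite chain of comparisons (1). By Lemma 1, some pair in $W$ has $\|N\|\ge c$.

If a pair has $\|N\|\ge c$, Theorem 2 gives $\|N\|\ge1/(D+2)-\delta$. The next pair in a chain then has $\|N\|\ge1/(D+2)-2\delta\ge c$. So Theorem 2 applies throughout $W$.

The subspaces $T,T'$ of consecutive pairs satisfy
$$\Big\|\frac{P_T}{d+2}-\frac{P_{T'}}{d'+2}\Big\|\le3\delta<\frac1{D+2}.$$
This forces $d=d'$, since otherwise the larger subspace would contain a unit vector orthogonal to the smaller. Reifenberg's theorem now applies.

**(b)** Let $A(x)$ be the limit. The map $x\mapsto r^{-1}\int_r^{2r}N(x,s)\,ds$ is continuous on $S$, by dominated convergence. It converges uniformly to $A$ near $x_0$, so $A$ is continuous there. Hence, on a fixed compact neighborhood of $x_0$ in $S$ and for every $\eta$, all pairs of sufficiently small radius are $\eta$-stable. Also $\operatorname{tr}A\ge c_D$, by Lemma 1 and continuity.

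Applying Theorem 2 with $\delta\to0$ gives $A(x)=P_{T_x}/(d+2)$, where $d$ is constant and $T_x$ is continuous near $x_0$. It also gives, uniformly near $x_0$,
$$d_H\big(S\cap B(x,r),(x+T_x)\cap B(x,r)\big)=o(r).\tag{11}$$
In particular,
$$\operatorname{dist}(y-x,T_x)=o(\|y-x\|)\tag{12}$$
uniformly for $x,y\in S$ near $x_0$. So near $x_0$, the set $S$ is a Lipschitz graph over a subset of $T_{x_0}$.

We show that this subset is a neighborhood of $Px_0$, where $P=P_{T_{x_0}}$. Take $t\in T_{x_0}$ close to $Px_0$. Given $x_j$, let $\rho_j=\|t-Px_j\|$. By (11) and the continuity of $T_x$, there is $x_{j+1}\in S\cap B(x_j,\rho_j)$ within $\rho_j/2$ of $x_j+t-Px_j$. Then $\rho_{j+1}\le\rho_j/2$. The sequence stays within $2\rho_0$ of $x_0$ and converges to a point of $S$ that projects to $t$.

Finally, (12) says that the graph function is differentiable with tangent spaces $T_x$. These are continuous, so the function is $C^1$. ∎

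### 6.5 Proof of Theorem 3

Let $A(x)$ be the limit of $N(x,r)$ on $G$. It vanishes at atoms and, by Lemma 1, at almost no other point. By the theorems of Egorov and Lusin, almost all of the rest of $G$ is covered by countably many compact sets $E$ on which the convergence is uniform and $A$ is continuous and nonzero. Fix such a set.

*Convergence of the blow-ups.* Let $x\in E$ be a density point of $E$ with $\liminf m(x,r)/r^D>0$. Almost every $x\in E$ qualifies. Put
$$\nu_j(\cdot)=\frac{\mu(x+2^{-j}\,\cdot)}{m(x,2^{-j})},\qquad\varphi_j=2^{j(D+1)}m(x,2^{-j}).$$
Call $j$ a *record* if $\varphi_j\ge\varphi_i$ for all $0\le i\le j$. Since $\varphi_j\to\infty$, there are infinitely many records. At a record, $\nu_j(B(0,2^i))\le2^{i(D+1)}$ for $0\le i\le j$. So every sequence of records tending to infinity has a subsequence along which $\nu_j$ converges weakly to some $\nu$, with $\nu(B(0,1))\ge1$.

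As $x$ is a density point, every point in the support of $\nu$ is a limit of points of $2^j(E-x)$. By Lemmas 5 and 6, $\nu$ is flat on a translate of the range $T_x$ of $A(x)$, and $A(x)=P_{T_x}/(d+2)$ with $d=\dim T_x$.

If that translate is at distance $h$ from the origin, then $N_\nu(0,r)=(1-h^2/r^2)A(x)$ for $r>h$. Lemma 5 with $y_k=0$ forces $h=0$. Also $\nu(B(0,1))=1$, since the unit sphere is $\nu$-null. So $\nu$ does not depend on the subsequence.

It follows that, along records, $\varphi_{j+1}/\varphi_j\to2^{D+1-d}\ge2$. The successor of every sufficiently large record is therefore a record. Hence all large $j$ are records, and $\nu_j\to\nu$. Since $\nu$ is invariant under dilations up to a factor, the law of $(Y-x)/r$ converges as claimed along all radii.

*Covering by submanifolds.* Apply Egorov's theorem again. We may assume that on the compact set $E$ the dimension $d$ is constant, $T_x$ is continuous, and the convergence of laws is uniform in $W_1$. Fix $\varepsilon\in(0,1)$. For $x,y\in E$ at a sufficiently small distance $\ell>0$,
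$$m(y,\varepsilon\ell)\ge\tfrac12(\varepsilon/3)^d\,m(y,3\ell)\ge\tfrac12(\varepsilon/3)^d\,m(x,2\ell).$$
On the other hand, the $\mu_{x,2\ell}$-probability of lying farther than $\varepsilon\ell$ from $x+T_x$ tends to zero uniformly as $\ell\to0$. So $B(y,\varepsilon\ell)$ contains a point within $\varepsilon\ell$ of $x+T_x$, and $\operatorname{dist}(y-x,T_x)\le2\varepsilon\ell$.

Thus (12) holds uniformly on $E$. Near each $x_0\in E$, the set $E$ is then the graph of a function on a compact subset of $T_{x_0}$. The planes $T_x$ give this function a continuous field of derivatives, with Taylor remainders that are uniformly of smaller order than the distance. By the extension theorem of Whitney (1934), such a function extends to a $C^1$ function on $T_{x_0}$. Finitely many of the resulting graphs cover $E$. ∎
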